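# Clearance-Independent Segment Bounds for Multiple Quadrotors under Polyhedral Signal Temporal Logic Specifications with an Actuation Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time planners for quadrotors under signal temporal logic (STL) specifications search over splines with a preset number of segments, so a failed search does not show that the task is infeasible. Direct approximation gives a sufficient number of segments, but that number diverges as the clearance tends to zero. This paper proves a bound that is independent of the clearance. It applies to arbitrarily nested formulas with nonsingleton time intervals, polyhedral position predicates, and piecewise-constant margins. The actuation limits must be Lipschitz, convex in the snap, and compatible with zero snap. If these limits are relaxed by any $\eta>0$, every feasible team trajectory can be replaced by a $\mathcal C^4$ quintic Bézier spline with free knots, at most $N^*$ segments, and arbitrarily small loss of robustness. The number $N^*$ depends on the facet directions, but not on the facet positions, the sizes of the margins, the initial state, or the permitted loss. It is polynomial in $1/\eta$, linear in the horizon and the number of margin steps, and singly exponential in the team and formula sizes. Examples show that both the free knots and an exponential dependence are necessary.

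## I. INTRODUCTION

Quadrotor teams are asked to pass through gaps, meet deadlines, and wait for one another, and STL expresses such tasks in continuous time. In the two-stage framework of Yuan and Liu [1], geometric control [2], [3] supplies an exponentially decaying bound on the tracking error. A mixed-integer convex program (MICP) then supplies a Bézier reference that satisfies the task with this bound as a time-varying margin [4]. The purpose of the decaying bound is to make narrow passages usable. However, when the planner fails with $N$ segments, either the task is infeasible or $N$ is too small. This raises the question of whether ever narrower passages require ever more segments.

Mixed-integer encodings of STL are sound and complete in discrete time [5], [6]. In continuous time, sound planners have been built from timed waypoints [7], uniform and nonuniform Bézier splines [4], [8], and graphs of convex sets [9]. In verification, the encodings of [10], [11] cover signals whose truth values change at most a given number of times. In each case, the search is confined to a class of trajectories chosen beforehand. A search depth that is provably sufficient is called a *completeness threshold* [12]. Such bounds have been obtained for monotonic hybrid automata by contracting cycles [13], but the rates in those automata can change instantaneously.

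Inertia is the subject of kinodynamic planning. The approximation scheme of [14] ties its resolution to a safety margin and gives up part of that margin. The exact algorithm of [15] needs no margin, but it treats one planar point mass with coordinatewise bounds. For fourth-order dynamics, which quadrotor references follow, optimal trajectories can switch infinitely often [16].

In this work, a completeness threshold is established for snap-limited teams, given a small actuation reserve. To my knowledge, it is the first such threshold for continuous-time STL that is independent of the clearance. The contributions are as follows.

*1)* A trajectory of an integrator chain of any order $r\ge2$ in a union of polyhedra, with a compact convex control set containing zero, is replaced by a spline that uses slightly more control. The number of pieces does not depend on the facet offsets (Theorem 2).

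*2)* This yields an explicit threshold for nested STL with polyhedral position predicates and nonsingleton intervals (Theorem 1). For a fixed formula with rational timing and convex limits, it also yields an MICP of size $O(\log(1/\epsilon))$ that, given the reserve, succeeds whenever robustness $\epsilon$ is attainable (Corollary 2).

*3)* Uniform knots with control-point certificates are shown to need $\Omega(1/\epsilon)$ segments on a fixed formula. Exponential growth with the number of agents is shown to be unavoidable for formulas of quadratic length.

The proofs borrow time scaling [17], cycle removal in the spirit of [13], the bounded variability of nonsingleton temporal operators [18], and the standard decomposition of *Until* [19]. The new step is an induction on the rank of the facet normals, in which the trajectory is brought to rest only in the directions that those normals span.

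Section II gives the preliminaries, and Section III states the problem and the main theorem. Section IV treats unions of polyhedra, and Section V constructs the references. Section VI presents the lower bounds, and Section VII concludes.

## II. PRELIMINARIES

**Notation:** Let $\mathbb T=[0,T]$, and let $\|\cdot\|$ be the Euclidean norm. The closed $\alpha$-neighborhood of a set $U$ is $U_\alpha$. Fix an order $r\ge2$. Outside Section IV and Appendix I, $r=4$. A *curve* is a $\mathcal C^{r-1}$ map $y$ on a compact interval with $y^{(r-1)}$ Lipschitz. Its *control* is $u=y^{(r)}$, and its *jet* is $(y,\dots,y^{(r-1)})$. Conditions on controls hold almost everywhere. A *spline* is a piecewise polynomial curve. The letter $C$ denotes constants that depend only on $r$ and may change from line to line.

### A. Quadrotor References and Geometric Control

A reference for $L$ quadrotors is a curve $y=(y^1,\dots,y^L):\mathbb T\to\mathbb R^{3L}$ with snap $u=y^{(4)}$. Write $\xi=(\dot y,\ddot y,y^{(3)})$. The actuation limits are described by a function $G(\xi,u)$, and the effort is $\mathcal J(y)=\int_0^Tc(\xi,u)\,dt$.

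**Assumption 1.** On $\{\|\xi\|\le2,\ \|u\|\le2\}$, the functions $G$ and $c$ are $1$-Lipschitz and are convex in $u$. Moreover, $G(\xi,u)\le0$ implies $G(\xi,0)\le0$.

A reference is *$\eta$-admissible* if
$$
\|\xi(t)\|\le1+\eta,\qquad \|u(t)\|\le1+\eta,\qquad G(\xi(t),u(t))\le\eta .
$$
It is *admissible* if this holds with $\eta=0$. The unit bounds and unit Lipschitz constants are normalizations.

This model covers the velocity and acceleration bounds of [1], together with jerk and snap bounds. It also covers limits on the individual rotor thrusts along the reference, provided that zero snap is allowed. Indeed, for a fixed heading rule and away from its singularities, these thrusts are smooth in $\xi$ and affine in $u$ [20].

Geometric control requires a $\mathcal C^4$ reference $y_d$. For suitable initial states, its analysis gives tracking bounds of the form [1], [3]
$$
\|y^\ell_{\rm tr}(t)-y^\ell_d(t)\|\le\Gamma(t),\qquad \ell=1,\dots,L. \tag{1}
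$$
Inequality (1) is used only as a hypothesis of Corollary 1.

### B. Bézier Curves

A Bézier spline of degree $n$ with knots $0=t_0<\dots<t_N=T$ is given on $[t_k,t_{k+1}]$ by
$$
y_d(t)=\sum_{i=0}^n\beta_i\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big)c_{k,i},\qquad \beta_i(s)=\binom ni s^i(1-s)^{n-i}.
$$
Each segment lies in the convex hull of its control points $c_{k,i}$. The knots are decision variables, as in the nonuniform encodings of [8].

### C. Signal Temporal Logic

The predicates are
$$
\pi_j:\quad a_j^\top y(t)\ge b_j(t),\qquad \|a_j\|=1,\quad j=1,\dots,m .
$$
Their Boolean combinations describe polyhedral goals, obstacles, and inter-agent separations. The *offsets* $b_j(t)$ hold the facet positions and any time-varying margins. Formulas are in positive normal form:
$$
\varphi::=\text{True}\mid\text{False}\mid\pi_j\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\mid\varphi_1\,\mathcal U_{[a,b]}\,\varphi_2\mid\varphi_1\,\mathcal R_{[a,b]}\,\varphi_2 ,
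$$
where $0\le a<b$. As in [1], $\varphi_1\,\mathcal U_{[a,b]}\,\varphi_2$ holds at $t$ if $\varphi_2$ holds at some $t'\in[t+a,t+b]\cap\mathbb T$ and $\varphi_1$ holds throughout $[t,t']$. *Release*, written $\mathcal R$, is the dual of $\mathcal U$. The operators $\Diamond$ and $\square$ are derived as usual, and a signal satisfies $\varphi$ if $\varphi$ holds at time $0$.

These semantics apply to any assignment of truth values to the predicates over time. They are *monotone*: making predicates true at more times preserves satisfaction.

The robustness $\rho^\varphi(y)$ is the supremum of those $\gamma$ for which $y$ satisfies $\varphi$ with offsets $b_j+\gamma$. Unless stated otherwise, all offsets are constant on each of $Q$ consecutive intervals, or *steps*, that partition $\mathbb T$. Steps and segments include their left ends, and the last one also includes $T$.

**Definition 1 (Certified spline).** Let the knots include the ends of the steps. Mark $\pi_j$ as true on a segment if all its control points satisfy $a_j^\top c_{k,i}\ge b_j+\gamma$. The spline is *certified with margin $\gamma$* if the marks satisfy $\varphi$. It is *certified* if this holds with $\gamma=0$.

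By the convex hull property and monotonicity, a spline certified with margin $\gamma$ satisfies $\varphi$ with offsets $b_j+\gamma$.

## III. PROBLEM STATEMENT

The objective is to find a number of segments that suffices for all offsets and all initial jets at once. Three parameters of the formula enter the answer:

- its length $|\varphi|$, which is at least $m$;
- the least positive number $\Delta$ among the values $a$ and $b-a$ over its intervals, with $\Delta=T$ if there are none;
- the *condition number* $\chi$ of its normals.

The last is the least $\chi\ge1$ such that, for every nonempty $W\subset\{1,\dots,m\}$,
$$
\|x\|\le\chi\max_{j\in W}|a_j^\top x|\qquad\text{for all }x\in\operatorname{span}\{a_j:j\in W\}. \tag{2}
$$
It is finite and depends only on the facet directions. For axis-parallel normals, $\chi\le\sqrt{3L}$.

**Theorem 1 (Completeness threshold).** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $\varphi$ be as in Section II-C, and let $0<\eta\le1/2$. Put*
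$$
N^*=\Big(Q+T+\frac T\Delta\Big)\,\chi^{3L}\Big(\frac L\eta\Big)^{CL|\varphi|}. \tag{3}
$$
*For all offsets with $Q$ steps, every admissible $y$, and every $\gamma<\rho^\varphi(y)$, there is an $\eta$-admissible $\mathcal C^4$ quintic Bézier spline $y_d$ with at most $N^*$ segments that is certified with margin $\gamma$. It has the initial jet of $y$, and $\mathcal J(y_d)\le\mathcal J(y)+\eta T$.*

Thus, if no certified $\eta$-admissible spline with at most $N^*$ segments starts from a given jet, then no admissible trajectory from that jet has positive robustness, however small. By degree elevation, the same holds for every degree $n\ge5$.

The proof is divided into two parts.

*Objective 1:* Simplify a curve in a union of polyhedra while keeping its end jets, with a number of pieces that does not depend on the offsets.

*Objective 2:* Cut the horizon into boundedly many windows in which this simplification preserves the STL formula.

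## IV. SPLINES IN UNIONS OF POLYHEDRA

In this section, the ambient dimension is arbitrary and the offsets are constant. The inequality $a_j^\top x\ge b_j$ is called *wall $j$*. Let $\Sigma$ be a finite set of labels. Each $\sigma\in\Sigma$ names a set $W_\sigma$ of walls and the polyhedra
$$
P^\epsilon_\sigma=\{x:\ a_j^\top x\ge b_j-\epsilon\ \text{ for all }j\in W_\sigma\}.
$$
A *labeling* is an arbitrary function $\lambda$ from a compact interval to $\Sigma$.

**Definition 2 (Reduction).** A *reduction* of $\lambda$ is obtained by finitely many operations of two kinds.

- (R1) Compose the labeling with an increasing homeomorphism between compact intervals.
- (R2) If two interior times $s<s'$ have the same label, give that label to all of $[s,s']$.

A reduction keeps the two end labels and introduces no new label in the interior. It also keeps the set of labels that occur in the interior arbitrarily close to a given end. Reductions on consecutive intervals concatenate to a reduction.

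**Theorem 2.** *There are constants $C_0,C_1\ge2$, depending only on $r$, with the following property. Consider at most $m$ walls, where $m\ge1$, whose normals have rank at most $d$ and condition number at most $\chi$. Let $U$ be a closed convex subset of the unit ball with $0\in U$. Let $y$ be a curve on $I$ with control in $U$, and suppose that $y(t)\in P^0_{\lambda(t)}$ for all $t$.*

*For every $\epsilon>0$ and $0<\delta\le1/(C_0(d+1))$, there are a spline $\tilde y$ of degree at most $r$ and a reduction $\tilde\lambda$ of $\lambda$, both on $I$, such that:*

1. *$\tilde y$ and $y$ have the same jets at both ends of $I$;*
2. *$\tilde y(t)\in P^\epsilon_{\tilde\lambda(t)}$ for all $t$;*
3. *the control of $\tilde y$ lies in $U_{C_0(d+1)\delta}$;*
4. *the number of pieces is at most*
$$
N_d=(\chi m^2)^d\,\delta^{-C_1(d+1)\log(2|\Sigma|)} .
$$

The bound involves neither $\epsilon$ nor the offsets. The idea is as follows. Where the motion normal to the walls is fast, some walls are crossed transversally, and the remaining walls have lower rank. Where this motion is slow, it can be stopped at little cost in time. Two stops with the same label can then be joined by a straight line.

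### A. Approximation Lemmas

The three lemmas below are proved in Appendix I. The *moments* of $v$ on $[0,H]$ are the integrals $\int_0^Ht^kv\,dt$ for $0\le k<r$. By Taylor's formula, two curves with the same initial jet have the same final jet exactly when their controls have the same moments. For two curves on $J$ with the same end jets,
$$
\|\tilde y(t)-y(t)\|\le\|\tilde u-u\|_\infty\operatorname{dist}(t,\partial J)^r/r! . \tag{4}
$$

**Lemma 1.** *Each integrable $v$ on $[0,H]$ has the same moments as a unique function $Ev$ that is constant on each of $r$ equal subintervals. If $\|\int_0^tv\|\le\alpha H$ for all $t$, then $\|Ev\|_\infty\le C\alpha$.*

Let $\bar u$ be obtained by averaging $u$ over each of $n$ equal subintervals. Let $A_ny$ be the spline with the initial jet of $y$ and control $\bar u+E(u-\bar u)$. The operator $A_n$ is linear and preserves end jets, and $A_ny$ has at most $n+r$ pieces of degree at most $r$. If $u\in U$, Lemma 1 puts the control of $A_ny$ in $U_{C/n}$. Taking $n=\lceil1/\delta\rceil$ proves Theorem 2 for $d=0$.

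**Lemma 2.** *Given $m$ hyperplanes, a polynomial curve of degree at most $n$ can be cut into at most $mn+1$ pieces so that, for each piece and each hyperplane, all control points lie on one closed side.*

**Lemma 3.** *Let $y$ be a polynomial curve of degree at most $n$, let $m$ closed half-spaces be given, and let $0<\delta<1$. There is a spline $\tilde y$ of degree at most $r$ with the same end jets, at most $C_nm/\delta$ pieces, and $\|\tilde u-u\|_\infty\le\delta\|u\|_\infty$. At every $t$, the point $\tilde y(t)$ lies in each given half-space that contains $y(t)$. Here, $C_n$ depends only on $n$ and $r$.*

### B. Cells and Transversal Walls

Assume Theorem 2 for $d-1$, and let the normals span a space $V$ of dimension $d\ge1$. Let $\Pi$ be the orthogonal projection onto $V$. Put $w=\Pi y$, $I=[0,H]$, and $n=\lceil1/\delta\rceil$. Membership in $P^\epsilon_\sigma$ depends only on the projection.

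Each operation below enlarges the control set by at most $C\delta$, where $C$ is independent of $C_0$ as long as the controls have norm at most $2$. Take $C_0$ larger than the sum of these finitely many constants. Then all controls stay in $U_{C_0(d+1)\delta}\subset U_1$, so the norm bound persists.

Define
$$
\zeta(t)=\max_{1\le k<r}\|w^{(k)}(t)\|^{1/(r-k)} .
$$
Since $\|w^{(r)}\|\le1$, Taylor's formula gives $\|w^{(k)}(t)\|\le(\zeta(s)+|t-s|)^{r-k}$. Hence $\zeta$ is $1$-Lipschitz. Choose $\epsilon_0>0$ with $3(2\epsilon_0)^r\le\epsilon$, and set
$$
x_0=0,\qquad h_i=\tfrac12(\zeta(x_i)+\epsilon_0),\qquad x_{i+1}=\min\{x_i+h_i,H\}.
$$
This divides $I$ into finitely many *cells* $[x_i,x_{i+1}]$. Every cell but the last has length $h_i$, and $h_i-\epsilon_0\le\zeta\le3h_i$ on cell $i$. The number of cells may be arbitrarily large. Each cell is first treated separately.

If $h_i\le2\epsilon_0$, replace $y$ on the cell by $A_ny$ and keep $\lambda$. By (4), the curve moves by at most $\epsilon$.

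Otherwise, $\zeta\ge h_i/2$ on the cell. Cut it into $\lceil16\chi\rceil$ equal parts. Consider one part $[x,x+l]$, and put $R=8\chi l$, so that $R\le\zeta(x)$. Choose $k\in\{1,\dots,r-1\}$ maximizing $\|w^{(k)}(x)\|R^k$, and let $v=w^{(k)}(x)$. Then $\|v\|\ge R^{r-k}$, and $\|w^{(k+q)}(x)\|\le\|v\|R^{-q}$ whenever $k+q<r$. On this part, Taylor's formula gives
$$
\|w^{(k)}(t)-v\|\le\|v\|(e^{l/R}-1)\le\frac{\|v\|}{4\chi}.
$$

Call wall $j$ *transversal* if $|a_j^\top v|\ge\|v\|/\chi$. By (2), the normals of the other walls cannot span $V$, so they have rank at most $d-1$. For a transversal wall, the function $z_j=a_j^\top y-b_j$ satisfies
$$
|z_j^{(k)}|\ge\frac{\|v\|}{2\chi}\ge4l^{r-k}.
$$
Cut the part at the zeros of $z_j,\dots,z_j^{(k-1)}$ for all transversal $j$. By Rolle's theorem, there are at most $Cm$ cuts.

On each resulting interval $J$, the function $|z_j^{(q)}|$ is monotone for every $q<k$. Integrating from the end where it is smaller, downward induction on $q$ gives
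$$
|z_j^{(q)}(t)|\ge4l^{r-k}\operatorname{dist}(t,\partial J)^{k-q}/(k-q)! .
$$
In particular,
$$
|z_j(t)|\ge4\operatorname{dist}(t,\partial J)^r/r! . \tag{5}
$$

Apply the induction hypothesis to $y$ and $\lambda$ on $J$, with the transversal walls deleted. The two controls differ by at most $3$. By (4) and (5), each transversal $z_j$ therefore keeps its strict sign in the interior of $J$. If a new interior label names wall $j$, then so did an old interior label, and that sign is positive. Thus the deleted walls are also respected. Nothing changes at the ends of $J$.

Concatenation gives a spline $y_1$ with control $u_1\in U_{C_0d\delta}$ and a reduction $\lambda_1$ such that $y_1(t)\in P^\epsilon_{\lambda_1(t)}$. Each cell has at most $C\chi mN_{d-1}$ pieces. The jets at the points $x_i$ are unchanged, so $w_1=\Pi y_1$ satisfies
$$
\|w_1^{(k)}\|\le Ch_i^{r-k}\quad\text{on cell }i,\qquad 1\le k<r. \tag{6}
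$$

### C. Insertion of Stops

A *motion* is a triple $(w,u,\lambda)$ in which $w$ is a curve in $V$, $w^{(r)}=\Pi u$, and $w(t)\in P^\epsilon_{\lambda(t)}$. Its pieces are intervals on which $u$ is polynomial. Starting from $(w_1,u_1,\lambda_1)$, the next operations act on motions. The position in $V^\perp$ is recovered at the end.

*1) Time changes.* Let $\theta$ be an increasing polynomial time change. Suppose that, for some $h>0$,
$$
\|w^{(k)}\|\le Ch^{r-k}\ \ (1\le k<r),\qquad 0\le\dot\theta\le1+C\delta,\qquad|\theta^{(q)}|\le C\delta h^{1-q}\ \ (2\le q\le r). \tag{7}
$$
The chain rule gives $(w\circ\theta)^{(r)}=\dot\theta^r\,w^{(r)}\circ\theta+e$ with $e(t)\in V$. Each term of $e$ is a derivative $w^{(k)}$ with $k<r$, multiplied by $k$ derivatives of $\theta$ whose orders sum to $r$. At least one of these orders exceeds one, so $\|e\|\le C\delta$. Hence
$$
\big(w\circ\theta,\ \ \dot\theta^r\,u\circ\theta+e,\ \ \lambda\circ\theta\big) \tag{8}
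$$
is a motion. If $u\in U_\alpha$, then the new control lies in $U_{\alpha+C\delta}$, because $U_\alpha$ is convex and contains $0$.

*2) Choice of stops.* Leaving out the last cell, collect the cells from the left into *zones* of $2n$ cells, and the zones into *groups* of $n^2$ zones. If there is no complete group, then $y_1$ has at most
$$
M=C\delta^{-3}\chi mN_{d-1}
$$
pieces, and it already satisfies the theorem. Otherwise, choose a shortest zone in each complete group. The chosen zones have total length at most $H/n^2$.

Assign to the cell endpoints of each chosen zone the speeds
$$
1,\ 1-\tfrac1n,\ \dots,\ \tfrac1n,\ 0,\ \tfrac1n,\ \dots,\ 1 .
$$
Let $S$ be the polynomial with $S(0)=0$, $S(1)=1$, and $S'$ proportional to $t^{r-1}(1-t)^{r-1}$. Its derivatives of orders $1,\dots,r-1$ vanish at $0$ and $1$, and $\int_0^1S=1/2$. Traverse a cell with end speeds $\nu,\nu'$ by the time change
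$$
\dot\theta(t)=\nu+(\nu'-\nu)S(t/h_i'),\qquad 0\le t\le h_i':=\frac{2h_i}{\nu+\nu'} .
$$
Here $h_i\le h_i'\le2nh_i$ and $|\nu'-\nu|\le\delta$. By (6), condition (7) holds with $h=h_i$.

These time changes, together with translations outside the chosen zones, form a $\mathcal C^r$ homeomorphism. Applying (8) gives a motion $(w_2,u_2,\lambda_2)$ with unchanged end jets. Each chosen zone now contains an interior *stop*, at which $w_2^{(k)}=0$ for $1\le k<r$. There are at most $M$ pieces between consecutive stops, before the first stop, and after the last one. The chosen zones now have total length at most $2\delta H$.

*3) Effect on the control integral.* Extend controls by zero, and define
$$
\operatorname{dev}(u,u')=\sup_{t\ge0}\Big\|\int_0^t(u-u')\Big\| .
$$
Suppose that disjoint intervals are replaced by intervals at least as long, of total new length $B$, and that the rest of the control is translated. Corresponding times then differ by at most $B$, and the integrals up to corresponding times differ by at most $4B$. Therefore,
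$$
\operatorname{dev}(u,u')\le6B. \tag{9}
$$
In particular, $\operatorname{dev}(u_1,u_2)\le12\delta H$.

### D. Removal of Loops

A *hop* is the interval between two consecutive stops. A *block* is a union of consecutive hops, and a *loop* is a block whose ends have the same label.

Consider a loop $[s,s']$ of length $l$, and put $z=w_2(s')-w_2(s)$. It can be replaced by the straight move
$$
w_2(s)+S(t/l')\,z,\qquad 0\le t\le l', \tag{10}
$$
carrying the constant label $\lambda_2(s)$. The jets match because both ends are stops. The move stays in $P^\epsilon_{\lambda_2(s)}$ by convexity, and the new labeling is a reduction. Two choices of duration and control are used.

*1) Slow replacement.* Since $s$ is a stop, $\|z\|\le2l^r/r!$. Take $l'=l/\delta$, and use the $r$th derivative of (10) as the control. Its norm is at most $C\delta$, so it lies in $U_{C\delta}$.

*2) Replacement without delay.* Fix $p\in(0,1)$, depending only on $r$, with $p^{r-1}\max_{[0,1]}|S^{(r)}|\le1$. Call a loop *fine* if each of its hops has length at most $pl$.

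For a fine loop, put $f_0(\tau)=(s^+-\tau)^{r-1}/(r-1)!$, where $s^+$ is the right end of the hop containing $\tau$. Let $f$ be $f_0$ minus its mean over the loop, so that $|f|\le(pl)^{r-1}$. Each hop begins and ends at rest, so Taylor's formula gives
$$
\int_s^{s'}\Pi u_2=0,\qquad\int_s^{s'}f\,\Pi u_2=\int_s^{s'}f_0\,\Pi u_2=z. \tag{11}
$$
Take $l'=l$ and the control
$$
u'(t)=\frac1l\int_s^{s'}\Big(1+l^{1-r}S^{(r)}(t/l)\,f(\tau)\Big)u_2(\tau)\,d\tau .
$$
The weight in parentheses is nonnegative and has mean one. Thus $u'(t)$ is an average of values of $u_2$, and no further actuation is needed. By (11), $\Pi u'$ is the $r$th derivative of (10). Moreover, $u'$ is polynomial, and it has the same integral as $u_2$ over the loop because $\int_0^1S^{(r)}=0$.

*3) Selection of loops.* Group the hops greedily into at most $C/\delta$ blocks, each of which either has length at most $\delta H$ or is a single longer hop. Keep the longer hops, and call the other blocks *active*.

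In one *round*, each active block is split as follows. Go from its left end to its last stop with the same label, advance by one hop if possible, and repeat. No label is used twice, so this produces at most $|\Sigma|$ loops and $|\Sigma|$ single hops. Keep the single hops, and replace the fine loops without delay. In each remaining loop, keep a longest hop. The at most two blocks beside that hop are active in the next round.

A round multiplies the number of active blocks by at most $2|\Sigma|$, and their total length by at most $1-p$. After $C\log(1/\delta)$ rounds, this total length is at most $\delta^2H$. Split the active blocks once more, keep the single hops, and replace all the loops slowly. The total number of kept hops and straight moves is at most
$$
K=C\delta^{-1}(2|\Sigma|)^{C\log(1/\delta)}\le\delta^{-C\log(2|\Sigma|)}.
$$

The resulting motion $(w_3,u_3,\lambda_3)$ has at most $(K+2)M$ pieces, and its duration satisfies $H\le H_3\le(1+3\delta)H$. The replacements without delay preserve the control integrals over disjoint intervals of length at most $\delta H$. The slow replacements have total new length at most $\delta H$. With (9), this gives $\operatorname{dev}(u_2,u_3)\le10\delta H$.

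### E. Recovery of the Duration and Final State

Apply (8) with
$$
\theta(t)=t+(H_3-H)S(t/H),\qquad t\in[0,H].
$$
The motion contains a stop, so $\|w_3^{(k)}\|\le CH^{r-k}$ for $1\le k<r$, and (7) holds with $h=H$. At both ends, $\dot\theta=1$ and $\theta^{(q)}=0$ for $2\le q<r$. Hence the new motion $(w_4,u_4,\lambda_4)$ on $[0,H]$ has the end jets of $w_1$.

Since $\|u_4-\dot\theta\,u_3\circ\theta\|\le C\delta$ and $|\theta(t)-t|\le3\delta H$, one has $\operatorname{dev}(u_3,u_4)\le C\delta H$. Altogether, $\operatorname{dev}(u_1,u_4)\le C\delta H$.

Let $y_5$ have the initial jet of $y$ and the control
$$
u_5=u_4+E(u_1-u_4).
$$
By Lemma 1, the correction has norm at most $C\delta$. The controls $u_5$ and $u_1$ have the same moments, so $y_5$ has the final jet of $y$.

The moments of $\Pi(u_1-u_4)$ vanish, because $w_1$ and $w_4$ have the same end jets. By uniqueness in Lemma 1, $\Pi E(u_1-u_4)=0$. Thus $\Pi y_5=w_4$, and $y_5(t)\in P^\epsilon_{\lambda_4(t)}$ for all $t$.

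The degree of $y_5$ is bounded in terms of $r$ alone. Apply Lemma 3 to each piece, with the half-spaces $a_j^\top x\ge b_j-\epsilon$. The resulting spline $\tilde y$, together with $\tilde\lambda=\lambda_4$, satisfies conclusions 1–3. Its number of pieces is at most
$$
\frac{Cm}\delta\big((K+2)M+r\big)\le\chi m^2\,\delta^{-C_1\log(2|\Sigma|)}N_{d-1}=N_d
$$
for sufficiently large $C_1$. This proves Theorem 2. ∎

## V. REFERENCE TRAJECTORY CONSTRUCTION

### A. Preservation of STL Satisfaction

Let $\mathcal U$ denote *Until* without a time bound. The standard identity [19]
$$
\varphi_1\,\mathcal U_{[a,b]}\,\varphi_2\ \equiv\ \square_{[0,a]}(\varphi_1\,\mathcal U\,\varphi_2)\wedge\Diamond_{[a,b]}\varphi_2 \tag{12}
$$
holds, with $\square_{[0,a]}$ omitted when $a=0$. Use it to rewrite $\varphi$ in terms of $\neg$, $\wedge$, $\mathcal U$, and operators $\Diamond_{[a,b]}$ with $b-a\ge\Delta$. The rewritten formula has at most $C|\varphi|$ distinct subformulas. The *truth labeling* of a signal assigns to each time the set of these subformulas that hold at that time.

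**Lemma 4 (see Appendix II).** *For every truth labeling $\lambda$, there is a set $Z$ of at most $C|\varphi|\lceil T/\Delta\rceil$ times with the following property. Cut $\mathbb T$ into closed windows at any finite superset of $Z$. On each window, replace $\lambda$ by a reduction defined on the same window. The resulting labeling $\tilde\lambda$ is the truth labeling of the predicate values that it specifies.*

### B. Proof of Theorem 1

Choose $\epsilon>0$ with $\gamma+3\epsilon<\rho^\varphi(y)$. Let $\lambda$ be the truth labeling of $y$ for the offsets $b_j+\gamma+3\epsilon$. Then $\varphi\in\lambda(0)$. Each label names the walls of the predicates that it contains, and $\log(2|\Sigma|)\le C|\varphi|$.

Put $\delta=\eta/(C_2L)$, where $C_2$ is a large absolute constant. Cut $\mathbb T$ at $Z$, at the ends of the steps, and at the multiples of $\delta$. The offsets are constant in the interior of each window. When Theorem 2 is applied below, the window ends temporarily receive a label that names no wall. Their original labels remain valid afterward, since their positions do not change.

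*1) Actuation limits and effort.* Fix a window, and let $\xi_0$ be the value of $\xi$ at its left end. On the window, $\|\xi-\xi_0\|\le2\delta$. Put $g(u)=c(\xi_0,u)-c(\xi_0,0)$. Append to $y$ one coordinate whose fourth derivative is $g(u(t))$. No wall involves this coordinate. The extended control lies in
$$
U=\{(u,v):\ \|u\|\le1,\ G(\xi_0,u)\le2\delta,\ g(u)\le v\le1\}.
$$
By Assumption 1, this set is closed and convex, contains $0$, and lies in the ball of radius $2$.

Apply Theorem 2 with $d=3L$, after scaling space and $\epsilon$ by $1/2$. In the original units, the new control $(\tilde u,\tilde v)$ lies within $CL\delta$ of $U$. The initial jet is unchanged and the window has length at most $\delta$, so $\|\tilde\xi-\xi_0\|\le C\delta$. Therefore,
$$
\|\tilde u\|\le1+CL\delta,\qquad G(\tilde\xi,\tilde u)\le CL\delta,\qquad g(\tilde u)\le\tilde v+CL\delta .
$$
The end jets of the appended coordinate give $\int\tilde v=\int g(u)$. Hence the effort increases by at most $CL\delta$ times the window length.

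Drop the appended coordinate and concatenate the windows. For large $C_2$, this gives an $\eta/2$-admissible $\mathcal C^3$ quartic spline $\tilde y$ with $\mathcal J(\tilde y)\le\mathcal J(y)+\eta T/2$. Moreover,
$$
\pi_j\in\tilde\lambda(t)\ \Longrightarrow\ a_j^\top\tilde y(t)\ge b_j(t)+\gamma+2\epsilon. \tag{13}
$$

*2) $\mathcal C^4$ continuity.* Replace each jump of the snap by a short linear ramp. This at most doubles the number of pieces. At a jump, both one-sided snap values satisfy the $\eta/2$-relaxed limits, and by convexity so do the values between them. As the ramps shrink, the position and $\xi$ converge uniformly to those of $\tilde y$, and the effort converges to $\mathcal J(\tilde y)$.

Sufficiently short ramps thus give an $\eta$-admissible $\mathcal C^4$ quintic spline $y_d$ with the required initial jet and effort. It satisfies (13) with $\epsilon$ in place of $2\epsilon$.

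*3) Certification.* Keep the window ends as knots. Subdivide by Lemma 2 for the hyperplanes $a_j^\top x=b_j+\gamma$. If $\pi_j\in\tilde\lambda(t)$, then $y_d(t)$ is strictly on the positive side of hyperplane $j$. All control points of the segment containing $t$ are then on the closed positive side, so $\pi_j$ is marked at $t$.

By Lemma 4, the predicate values of $\tilde\lambda$ satisfy $\varphi$. By monotonicity, so do the marks.

*4) Number of segments.* There are at most $C(Q+|\varphi|\lceil T/\Delta\rceil+T/\delta)$ windows. Each contributes at most
$$
2(5m+1)(\chi m^2)^{3L}\delta^{-CL|\varphi|}
$$
segments. Since $m\le|\varphi|$ and $L/\eta\ge2$, the total is at most (3). ∎

### C. Time-Varying Tracking Bounds

Write $a_j=(a_j^1,\dots,a_j^L)$ and $\mu_j=\sum_\ell\|a_j^\ell\|\ge1$.

**Corollary 1.** *In the setting of Theorem 1, let the task have constant offsets $b_j$, and let $\Gamma$ be positive, continuous, and nonincreasing. Suppose that the controller guarantees (1) for every $\eta$-admissible $\mathcal C^4$ reference with a given initial jet. Suppose also that some admissible curve with this jet satisfies $\varphi$ with offsets $b_j+(1+\eta)\mu_j\Gamma(t)$.*

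*Then there is an $\eta$-admissible $\mathcal C^4$ quintic spline with this jet whose tracking trajectories all satisfy $\varphi$. Its number of segments is at most (3), with*
$$
Q\le1+C\eta^{-1}\log\big(\Gamma(0)/\Gamma(T)\big).
$$

*Proof.* Begin a new step whenever $\Gamma$ has fallen by the factor $1+\eta/2$. This gives a step function $\bar\Gamma$ with $\Gamma\le\bar\Gamma\le(1+\eta/2)\Gamma$ and the stated number of steps. For the offsets $b_j+\mu_j\bar\Gamma$, the given curve has robustness at least $\eta\Gamma(T)/2>0$. Apply Theorem 1 with $\gamma=0$. By (1), $|a_j^\top(y_{\rm tr}-y_d)|\le\mu_j\Gamma$, and monotonicity completes the proof. ∎

For $\Gamma(t)=\Gamma(0)e^{-\beta t}$, the usable passages become exponentially narrow over time, while this segment bound grows only linearly in $T$.

### D. Complexity Analysis

Fix $L$, $\varphi$ with its normals, $T$, the steps, $G$, and $\eta$. Regard the offset values and the initial jet as the input.

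**Corollary 2 (see Appendix III).** *In the setting of Theorem 1, the following statements hold.*

*(a) Suppose that $G$ is semialgebraic. There is a fixed Boolean combination of polynomial inequalities in the input that holds whenever an admissible curve has positive robustness. Whenever it holds, a certified $\eta$-admissible $\mathcal C^4$ spline exists.*

*(b) Suppose that $G$ is convex and that $T$, the step ends, and the interval ends are rational. For each $0<\epsilon<1/2$, there is an MICP with $O(\log(1/\epsilon))$ variables and constraints that is feasible whenever an admissible curve has robustness at least $\epsilon$. Each feasible point yields a certified $\eta$-admissible $\mathcal C^4$ spline. The implied constant depends only on the fixed data.*

## VI. EXAMPLES

Both cases use $T=1$, constant offsets, $G\equiv0$, and $\eta\le1/2$.

### A. Case 1: A Narrow Opening

**Proposition 1.** *There is a fixed formula for one quadrotor such that, for each $\epsilon>0$ and suitable offsets and initial jet, an admissible curve has robustness $\epsilon$. For these data, every certified $\eta$-admissible spline with uniform knots, of any degree, has at least $1/(36\epsilon)$ segments.*

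*Proof.* Write $y=(y_1,y_2,y_3)$, and take
$$
\varphi=\square_{[0,1]}\big(y_1\le-\epsilon\ \vee\ y_1\ge\epsilon\ \vee\ |y_2|\le3\epsilon\big).
$$
Start at $(-\frac1{12},-\frac1{12},0)$ with velocity $(\frac12,\frac12,0)$ and zero acceleration and jerk. Straight flight has robustness $\epsilon$.

Every $\eta$-admissible curve from this jet has $\|u\|\le2$, so $\dot y_1,\dot y_2\ge\frac12-\frac13=\frac16$. Hence $y_1$ vanishes at some time. On the segment containing that time, only the third alternative can be marked. Thus $|y_2|\le3\epsilon$ on the whole segment, and its duration is at most $36\epsilon$. ∎

With free knots, the bound (3) for this family does not depend on $\epsilon$.

### B. Case 2: A Chain of Keys

The next construction follows the classical Chinese rings puzzle.

**Proposition 2.** *For every $L$, there is a task with $|\varphi|=O(L^2)$ and $\chi=\sqrt L$ that an admissible curve satisfies with positive robustness. Every satisfying spline of degree $n$ from the same initial position has at least $2^{L-1}/n$ segments.*

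*Proof.* Call an agent *low* if its altitude is at most $-\epsilon$, and *high* if its altitude is at least $\epsilon$. Let $K_\ell$ state that agent $\ell$ is high and all earlier agents are low. Start every agent at rest at altitude $-2\epsilon$, and take
$$
\varphi=\Diamond_{[0,1]}K_L\ \wedge\ \bigwedge_{\ell=2}^L\square_{[0,1]}\big(\text{low}_\ell\vee\text{high}_\ell\vee K_{\ell-1}\big).
$$
To reach $K_\ell$, first reach $K_{\ell-1}$, then raise agent $\ell$, and then undo the earlier moves. This reaches $K_L$ in $2^L-1$ rest-to-rest moves between the altitudes $\pm2\epsilon$. With profile $S$ and small $\epsilon$, these moves fit admissibly in unit time and have robustness $\epsilon$.

Conversely, consider a satisfying curve and two times, in either order. Suppose that agents $1,\dots,\ell$ are low at one of them and that $K_\ell$ holds at the other. If $\ell\ge2$, agent $\ell$ has altitude zero at an intermediate time, and $K_{\ell-1}$ must hold there. Agents $1,\dots,\ell-1$ are low at both ends. By induction, agent 1 passes between low and high at least $2^{\ell-1}$ times.

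Taking $\ell=L$ completes the proof, since a polynomial of degree $n$ has at most $n$ monotone stretches. ∎

## VII. CONCLUSION

For polyhedral STL tasks with nonsingleton intervals, fixed facet directions, and limits satisfying Assumption 1, any actuation reserve gives a segment bound that is independent of the clearance. The result covers nested formulas, coupled agents, and stepwise margins. It provides a completeness counterpart to the soundness of two-stage synthesis, once the knots are free.

The threshold is a worst-case bound and is far too large to serve as a practical default. The proof also needs a positive reserve, and it does not cover curved or continuously moving obstacles or predicates on derivatives. Whether the dependence on $\chi$ can be removed is left open.

## APPENDIX I. PROOFS OF THE APPROXIMATION LEMMAS

*Proof of Lemma 1.* Scale to $H=1$. A polynomial of degree less than $r$ whose integral vanishes on each of the $r$ subintervals has $r$ zeros, so it is zero. Hence the linear system for $Ev$ is invertible. Integration by parts bounds every moment of $v$ by $2\alpha$. ∎

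*Proof of Lemma 2.* Compose the affine function defining each hyperplane with the curve. For each resulting nonzero polynomial, cut at the real parts of all its roots.

On a piece $[s,s']$, each real linear factor has Bernstein coefficients of one weak sign. Each irreducible quadratic factor $(t-x)^2+q^2$ has the coefficients
$$
(s-x)^2+q^2,\qquad(s-x)(s'-x)+q^2,\qquad(s'-x)^2+q^2 .
$$
These are nonnegative because $x\notin(s,s')$. Products and degree elevation preserve the property of having coefficients of one weak sign. ∎

*Proof of Lemma 3.* Assume $n\ge r$. Cut the curve by Lemma 2, and scale one piece to $[0,1]$. If a half-space contains $y(t)$ for some interior $t$, then it contains all control points $c_i$, since every $\beta_i(t)$ is positive.

It therefore suffices to find a linear operator $A$, from scalar polynomials of degree at most $n$ to splines of degree at most $r$ on a fixed partition with at most $C_n/\delta$ parts, with these properties:

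- $A$ preserves end jets and fixes polynomials of degree less than $r$;
- $A\beta_i\ge0$ for every $i$;
- $\|(Af-f)^{(r)}\|_\infty\le\delta\|f^{(r)}\|_\infty$.

Indeed, $\tilde y=\sum_i(A\beta_i)c_i$ is then a convex combination of the control points. The vector estimate follows by testing against unit vectors.

The $\beta_i$ with $i\ge r$ form a basis of the multiples of $t^r$ of degree at most $n$. Hence there is a linear functional $F_0$ that vanishes on polynomials of degree less than $r$ and equals $1$ on these $\beta_i$. Symmetrically, there is a functional $F_1$ that vanishes on polynomials of degree less than $r$ and equals $1$ on the $\beta_i$ with $i\le n-r$. Put $\Omega=t^r(1-t)^r$ and
$$
f_\kappa=f+\kappa\,\Omega\,\big((1-t)F_0(f)+tF_1(f)\big).
$$

For $f=\beta_i$, call the last factor $g_i$. The ratio $\beta_i/\Omega$ can tend to zero only at an end where $g_i=1$. It is therefore bounded below by a positive constant wherever $g_i\le1/2$. Consequently, $(\beta_i)_\kappa\ge\kappa\Omega/2$ for all $i$, once $\kappa$ is below a positive constant depending only on $n$ and $r$.

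Let $Af=A_qf_\kappa$ with $q=\lceil C_n'/\kappa\rceil$. The $r$th derivative of $(\beta_i)_\kappa$ has Lipschitz constant at most $C_n$. By Lemma 1, $A_q$ changes this derivative by at most $C_n/q$. By (4), it changes $(\beta_i)_\kappa$ by at most $C_n\Omega/q$, which is at most $\kappa\Omega/2$ for large $C_n'$. Thus $A\beta_i\ge0$.

The first property holds by construction. Finally, $\|(A\beta_i-\beta_i)^{(r)}\|_\infty\le C_n\kappa$, and $Af-f$ vanishes on polynomials of degree less than $r$. Equivalence of norms on the quotient space gives $\|(Af-f)^{(r)}\|_\infty\le C_n\kappa\|f^{(r)}\|_\infty$. Take $\kappa$ to be a sufficiently small constant multiple of $\delta$. ∎

## APPENDIX II. PROOF OF LEMMA 4

First, (12) holds for the truncated semantics used here. A witness for its left side also serves every condition on its right side. Conversely, the right side makes $\varphi_1$ true on $[t,t+a]$. It also supplies a witness for $\varphi_1\,\mathcal U\,\varphi_2$ at $t+a$ and a witness for $\Diamond_{[a,b]}\varphi_2$ at $t$. The earlier of these two is a witness for the left side.

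Write $X_\psi=\{t:\psi\in\lambda(t)\}$, and define $\tilde X_\psi$ from $\tilde\lambda$ in the same way. Divide $\mathbb T$ into $\lceil T/\Delta\rceil$ closed intervals $J$ of length at most $\Delta$, and put their ends in $Z$. For each subformula $\Diamond_{[a,b]}\psi$ and each $J$ meeting $X_\psi$, let $\underline t$ and $\bar t$ be the infimum and supremum of $X_\psi\cap J$. Add to $Z$ those of
$$
\underline t,\qquad\bar t,\qquad\underline t-b,\qquad\bar t-a
$$
that lie in $\mathbb T$. This gives the stated bound on $|Z|$.

By induction on subformulas, it suffices to check that $\tilde\lambda$ obeys the semantic rule of each connective.

*Boolean connectives.* Every new label is an old label, so these rules hold.

*Eventually.* Since $\bar t-\underline t\le b-a$, the set $\{s-s':s\in X_\psi\cap J,\ s'\in[a,b]\}$ is an interval with ends $\underline t-b$ and $\bar t-a$. It contains an end exactly when the corresponding infimum or supremum is attained. The set $X_{\Diamond_{[a,b]}\psi}$ is the union of these intervals, intersected with $\mathbb T$. Membership in it is thus constant in the interior of every window, and $\tilde X_{\Diamond_{[a,b]}\psi}=X_{\Diamond_{[a,b]}\psi}$.

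The ends of $J$ and the times $\underline t,\bar t$ are window ends. By the facts following Definition 2, the set $\tilde X_\psi\cap J$ is empty exactly when $X_\psi\cap J$ is empty. Otherwise, the two sets have the same infimum and supremum, attained in the same cases. Evaluating $\Diamond_{[a,b]}$ on $\tilde X_\psi$ therefore gives the same union of intervals, as required.

*Until.* The rule states that $\psi_1\,\mathcal U\,\psi_2\in\lambda(t)$ exactly when $t$ has a witness. A witness is a time $t'\ge t$ whose label contains $\psi_2$, with $\psi_1$ in all labels on $[t,t']$. Operation (R1) preserves this rule. Consider (R2) on $[s,s']$.

- For $t\ge s'$, nothing changes.
- For $t\in[s,s']$, the new labeling is constant on $[t,s']$. Hence $t$ has a witness exactly when $s'$ does, and it has the label of $s'$. In particular, whether $s$ has a witness is unchanged.
- For $t<s$, a witness exists exactly when one exists in $[t,s]$, or when $\psi_1$ holds on $[t,s]$ and $s$ has a witness. Both conditions are unchanged.

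Thus every operation preserves the rule. ∎

## APPENDIX III. PROOF OF COROLLARY 2

*(a)* The existence of a certified $\eta$-admissible $\mathcal C^4$ quintic spline with the given initial jet and at most $N^*$ segments is a fixed first-order statement over the real field. By the Tarski–Seidenberg theorem [21], every such statement is equivalent to a Boolean combination of polynomial inequalities in its free variables. Theorem 1 with $\gamma=0$ gives the claim.

*(b) The program.* Use $N$ segments, where $N$ is a sufficiently large constant. Restrict the knots to a uniform grid that contains the step ends and whose spacing $h$ is comparable to a small constant times $\epsilon$. Each duration is a positive multiple of $h$, described by $O(\log(1/\epsilon))$ bits.

The snap is linear on each segment. The jets at the knots and the control points are therefore fixed polynomials in the durations, the initial jet, and the snap values at the knots. These polynomials are affine in the initial jet and the snap values. The product of a bit and a bounded variable is described exactly by four linear inequalities [22]. Hence all these relations need $O(\log(1/\epsilon))$ variables and constraints.

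Impose the $\eta/2$-relaxed limits at the knots, and bound the durations by $\eta/C$. Lipschitz continuity and convexity in $u$ then give $\eta$-admissibility at all times.

Use binary variables for the marks and for the step containing each segment. Big-$M$ constraints make each mark imply its control-point inequalities. For fixed marks, satisfaction of $\varphi$ is a first-order statement in linear real arithmetic about the knots. Fourier–Motzkin elimination turns it into a fixed Boolean combination of rational linear inequalities. On the grid, strict inequalities can be replaced by nonstrict ones. These conditions add a constant number of variables and constraints. By monotonicity, every feasible point gives a certified spline.

*Feasibility.* Suppose that an admissible curve has robustness at least $\epsilon$. Theorem 1, with reserve $\eta/4$, gives a spline $y_d$ that satisfies $\varphi$ with offsets $b_j+3\epsilon/4$. Subdivide it by Lemma 2 for the offsets $b_j+\epsilon/2$. Subdivide further to obtain exactly $N$ segments, each at most half the permitted duration.

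Move the knots to distinct grid points, keeping their order and fixing the step ends. Each knot needs to move by at most $Nh$. Keep the initial jet and the snap values at the knots. The knot jets and control points then move by $O(h)$, so the constraints at the knots hold for small $h$.

Suppose that $a_j^\top y_d(t)\ge b_j(t)+3\epsilon/4$ and that $t$ lies in the new $k$th segment. The old $k$th segment belongs to the same step and is within time $Nh$ of $t$. For small $h/\epsilon$, it therefore contains a point with $a_j^\top y_d>b_j+\epsilon/2$. By the subdivision, all its control points satisfy $a_j^\top c_{k,i}\ge b_j+\epsilon/2$. The new control points then satisfy $a_j^\top c_{k,i}\ge b_j$, so $\pi_j$ can be marked at $t$. By monotonicity, the new marks satisfy $\varphi$, and the program is feasible. ∎
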